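# The Exact Worst-Case Price of Sensor Attacks in Long-Horizon Control of Linear Systems with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much safety margin a controller loses by not knowing which of $m$ sets of sensors is attacked. The plant is a stabilizable linear system with Brownian noise, possibly underactuated and time-varying. Its state and input must stay in compact convex tubes around a plan that satisfies a temporal logic task. We assume that the attacked set is fixed, that the adversary does not know future noise, and that the plant stays observable, however weakly, when any two candidate sets are removed. We combine $m$ arbitrary controllers, each designed for one known attacked set, into one controller that works for all of them. Up to an arbitrarily small relative loss and an additive term independent of the horizon, it dilates the tubes by
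$$\Gamma=1+\Big(1-\frac1m\Big)\min\{1+\lambda,\;2m\},$$
where $\lambda\ge1$ bounds the asymmetry of the tubes. This factor is $3-2/m$ for symmetric tubes and never exceeds $2m-1$. For every $m\ge 2$ and $\lambda$, no smaller factor holds for all plants over long horizons, even if only one scalar sensor is attacked. No finite factor exists if convexity, the fixed attacked set, causality, or the observability assumption is dropped.

## I. Introduction

Autonomous systems are often given missions, such as patrolling or regulation, whose requirements must hold for a very long time. Temporal logic expresses such missions [2]. One way to satisfy a formula without a finite abstraction is to keep the state in a tube around a plan that satisfies it robustly [3]. The narrowest tube that a controller can hold then decides which plans are usable.

Sensor attacks widen this tube. Niu, Li, and Clark [1] studied abstraction-free synthesis when an adversary controls one of $m$ known sets of sensors, called fault patterns. They run one filter per pattern and settle conflicts with a baseline filter that omits both disputed patterns. Their guarantee is conditional on the filter errors, and the discrepancies from the baselines, staying below fixed thresholds at all times. Under persistent Gaussian noise, such thresholds must grow like $\sqrt{\log T}$ on a horizon $T$. Their size depends on the sensors left after removing two patterns, which may be far poorer than those the adversary actually leaves intact.

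This raises the question of how much margin is really needed. The natural benchmark is an *oracle*, a controller that is told the fault pattern. In this paper, we determine the exact worst-case ratio between the margins needed without and with that knowledge. We consider stabilizable linear plants with convex state and input constraints, over long horizons. The adversary is causal, its pattern is fixed, and every pair of patterns leaves the plant observable.

Our controller simulates the oracles and mixes their inputs. When their implicit claims about the state become incompatible, it audits them using only measurements taken after the conflict began. The adversary cannot foresee the noise in these measurements, and each audit removes a pattern. The poor sensors therefore need to be accurate at most $m-1$ times, however long the mission is. Under the assumptions above, our contributions are the following.

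- We construct a controller that dilates the oracle tubes by the factor $\Gamma$, up to an arbitrarily small relative loss and an additive term independent of $T$. The oracles may be nonlinear and are used as black boxes.
- We deduce that attacks divide the small-noise exponent of the safe lifetime by at most $\Gamma^2$. For symmetric constraints this is less than $9$, for any dimension and any number of patterns.
- We prove that $\Gamma$ is optimal for every $m\ge2$ and $\lambda\ge1$, in the worst case over plants.
- We show that the ratio becomes unbounded for disjunctive constraints, for switching or anticipating adversaries, and when pairs of patterns leave the plant only detectable.

Section II discusses earlier work, and Section III formulates the problem. Section IV gives the controller and its guarantee. Section V proves the lower bounds, mainly on a network of storage tanks. Section VI concludes.

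## II. Related Work

Control barrier functions give abstraction-free controllers for temporal logic tasks [4], and fault-tolerant versions were developed in [5], [1]. Secure safety filters enforce a barrier condition on all plausible states [6], [7]. These works do not bound the loss relative to an oracle over long horizons.

Without noise, the state can be recovered under $s$ attacked sensors exactly when the plant stays observable after any $2s$ sensors are removed [8], [9]. Error bounds for bounded noise [10], [11] depend on the quality of the remaining sensors. Ren et al. [12] found the optimal error exponent for static estimation. The closest published result is that of Mishra et al. [13], whose estimator matches the worst oracle Kalman filter in time-averaged squared error against a causal adversary. An average does not control rare excursions, and one excursion violates a safety requirement. That result also does not address input constraints or underactuation.

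We borrow several ideas. Charging each dispute to an elimination comes from player elimination in multiparty computation [14], and discarding falsified models is familiar from supervisory control [15]. Purified outputs appear in [16], and gauges of controlled invariant sets in [17]. In hypothesis selection, the optimal approximation factors are $2$ and $3$ for improper and proper rules [18], and $3-2/m$ for mixtures [19]. Our symmetric case uses the same triangle inequality as the mixture bound. Our lower bound uses the second-moment method for sparse Gaussian mixtures [20].

## III. Preliminaries and Problem Formulation

This section presents the model, the tasks, and the quantities that we compare.

### A. System Model

**Notations.** For a compact convex set $\mathcal X$ with $0$ in its interior, $|x|_{\mathcal X}=\inf\{\rho\ge0:x\in\rho\mathcal X\}$ is its gauge. It is sublinear but need not be symmetric. We write $e_i$ for a coordinate vector and $\mathbf 1$ for the all-ones vector.

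The deviations $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^p$ of the state and input from a noise-free plan obey
$$dx_t=(A_tx_t+B_tu_t)\,dt+\sigma_t\,dW_t,\qquad dy_t=(Cx_t+a_t)\,dt+\nu_t\,dV_t, \tag{1}$$
with $x_0=0$. The coefficients are deterministic and bounded, and $A_t,B_t$ are continuous. The processes $W,V$ are independent Brownian motions for a filtration $(\mathcal F_t)$.

The fault patterns $r_1,\dots,r_m$ are known sets of output coordinates. An *attack with pattern $r_i$* is any locally integrable, progressively measurable process $a$ supported in $r_i$, on any such filtered space. The adversary may thus know the controller, the state, and all past noise.

Let $\Phi(t,s)$ be the transition matrix of $A_t$. Let $C_{jk}$ consist of the rows of $C$ outside $r_j\cup r_k$.

**Assumption 1.**

1. There is a bounded continuous $K_t$ such that $A_t+B_tK_t$ is uniformly exponentially stable.
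2. For all $j,k$ and every $\delta>0$, the Gramian $\mathcal G_{jk}(t)=\int_t^{t+\delta}\Phi(s,t)^\top C_{jk}^\top C_{jk}\Phi(s,t)\,ds$ is positive definite, uniformly in $t$.

For a time-invariant plant, this says that $(A,B)$ is stabilizable and each $(A,C_{jk})$ is observable.

The *forced response* to $u$ solves $\dot\xi=A_t\xi+B_tu$ with $\xi_0=0$. Define
$$x_t^\circ=x_t-\xi_t,\qquad y_t^\circ=y_t-\int_0^tC\xi_s\,ds .$$
Then $(x^\circ,y^\circ)$ solves (1) with zero input. The controller knows $\xi$, so it can compute $y^\circ$ from $y$. As in [16], we describe a *policy* as a causal measurable map from $y^\circ$ to a locally bounded input.

### B. Temporal Logic Tasks and Tubes

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^p$ be compact convex sets with $0$ in their interiors. Fix $\lambda\ge1$ such that
$$-\mathcal X\subseteq\lambda\mathcal X,\qquad-\mathcal U\subseteq\lambda\mathcal U. \tag{2}$$

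**Definition 1.** A policy is *$(\rho,T,\epsilon)$-safe against $r_i$* if, for every attack with pattern $r_i$,
$$\mathbb P\big(x_t\in\rho\mathcal X\text{ and }u_t\in\rho\,\mathcal U\text{ for all }t\le T\big)\ge1-\epsilon .$$

Suppose that every path on $[0,T]$ within $\rho\mathcal X$ of the plan satisfies a formula $\varphi$, as certified for example by the robust semantics of [3]. A $(\rho,T,\epsilon)$-safe policy then gives $\mathbb P(\varphi)\ge1-\epsilon$. This is the objective of [1], with $\varphi$ evaluated on the true state instead of a filter's belief.

The scale of $\rho$ comes from a standard fact. It follows from the Borell–TIS inequality [21] on unit intervals and a union bound.

**Fact 1.** Let $X_t$ be a scalar output of a stable, time-invariant linear system with additive Brownian noise, started at zero. If $\operatorname{Var}X_t\le v^2$ for all $t$, then for each $\eta>0$,
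$$\mathbb P\Big(\sup_{t\le T}|X_t|\le(v+\eta)\sqrt{2\log T}\Big)\to1\quad\text{as }T\to\infty .$$

### C. Problem Formulation

For a set $I$ of patterns, let $\alpha(I)$ be the infimum of all $\alpha$ with the following property. For every $\epsilon>0$ and all large $T$, some single policy is $(\alpha\sqrt{2\log T},T,\epsilon)$-safe against every pattern in $I$. Put
$$\alpha_{\rm orc}=\max_i\alpha(\{r_i\}),\qquad\alpha_{\rm sec}=\alpha(\{r_1,\dots,r_m\}).$$

These coefficients also describe lifetimes. Fix the tubes $\mathcal X,\mathcal U$ and multiply both noises by $\varsigma\to0$. By linearity, this amounts to taking $\rho=1/\varsigma$. The *lifetime exponent* is the supremum of all $E$ for which safety up to time $e^{E/\varsigma^2}$ is achievable with probability tending to one. It equals $1/(2\alpha^2)$.

**Problem 1.** Given $m$ and $\lambda$, find the smallest $\Gamma$ such that $\alpha_{\rm sec}\le\Gamma\alpha_{\rm orc}$ whenever Assumption 1 and (2) hold, and construct a policy that attains it.

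## IV. Solution Approach

We first construct a barrier function and an auditing rule. We then combine the oracles and analyze the resulting policy. Throughout,
$$\Gamma=\min\big\{1+(1+\lambda)(1-1/m),\;2m-1\big\}, \tag{3}$$
which equals the expression in the abstract. In this section, $c$ denotes constants that depend only on the plant, the patterns, and the sets $\mathcal X,\mathcal U$.

### A. A Barrier Function for Recoverable States

A state inside the tube may already be impossible to keep there. We therefore measure a state by the smallest tube in which it can be held.

A *trajectory from $(t,x)$* is a pair $(\phi,v)$ with $\dot\phi_s=A_s\phi_s+B_sv_s$ for $s\ge t$ and $\phi_t=x$. Its *size* on an interval is the supremum there of $\max\{|\phi_s|_{\mathcal X},|v_s|_{\mathcal U}\}$. Let $J_t(x)$ be the infimum of the size on $[t,\infty)$ over all trajectories from $(t,x)$.

The feedback $K_t$ shows that $J_t$ is bounded by a fixed multiple of the Euclidean norm. We rescale the norm $\|\cdot\|$ so that $J_t(x)\le\|x\|$.

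**Lemma 1.**

(a) $J_t$ is sublinear, $J_t(-x)\le\lambda J_t(x)$, and $\|x\|/c\le|x|_{\mathcal X}\le J_t(x)$.

(b) $|J_t(x)-J_s(x')|\le\|x-x'\|+c|t-s|\,\|x\|$.

(c) If a trajectory from $(t,x)$ has size at most $R$ on $[t,t+L]$, then $J_t(x)\le(1+c/L)R$.

*Proof.* Part (a) follows by adding, scaling, and negating trajectories.

For (b), sublinearity gives the Lipschitz bound in $x$. Let $s<t\le s+1$. A nearly optimal trajectory from $(s,x)$ moves by at most $c(t-s)\|x\|$ before time $t$. Its remainder gives $J_t(x)\le J_s(x)+c(t-s)\|x\|$. For the reverse inequality, apply zero input on $[s,t]$ and continue with a nearly optimal trajectory.

For (c), let $\theta_s=(1-(s-t)/L)_+$ and solve
$$\dot e=(A_s+B_sK_s)e-\dot\theta\phi,\qquad e_t=0 .$$
Exponential stability gives $\|e_s\|\le cR/L$. The pair $(\theta\phi+e,\ \theta v+Ke)$ is a trajectory from $(t,x)$ of size at most $(1+c/L)R$ on $[t,\infty)$. ∎

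### B. Audits with Fresh Measurements

Fix $L\ge1$, $0<\delta\le1/m$, and $\zeta\in(0,1)$. The next lemma estimates the state at a time that the adversary may choose.

**Lemma 2.** There is a rule that computes a vector $z$ from $y^\circ$ on $[\tau,\tau+\delta]$, and a number $\kappa=b_1\sqrt{\log(2/\zeta)}$, with the following property. For every stopping time $\tau$ and every attack with one of the $m$ patterns, with probability at least $1-\zeta/(m+1)$, either $\tau=\infty$ or
$$\|\Phi(t,\tau)x_\tau^\circ-x_t^\circ\|\le\kappa,\qquad\|\Phi(t,\tau)z-x_t^\circ\|\le\kappa\qquad\text{for all }t\in[\tau,\tau+L+1]. \tag{4}$$
The constant $b_1>0$ depends only on $L$, $\delta$, and the problem data.

*Proof.* Let $y^\circ_{jk}$ be the outputs outside $r_j\cup r_k$. Define
$$z_{jk}=z_{kj}=\mathcal G_{jk}(\tau)^{-1}\int_\tau^{\tau+\delta}\Phi(s,\tau)^\top C_{jk}^\top\,dy^\circ_{jk}(s).$$
The integrand is continuously differentiable, so the integral is defined pathwise. Choose $j$ to minimize $\max_k\|z_{jj}-z_{jk}\|$, and set $z=z_{jj}$.

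Let $r_i$ be the true pattern. No $y^\circ_{ik}$ contains an attacked sensor. Hence the errors $z_{ik}-x^\circ_\tau$ and the process $x_t^\circ-\Phi(t,\tau)x_\tau^\circ$ are linear functions of the noise increments after $\tau$. Conditionally on $\mathcal F_\tau$, they are centered Gaussian, with tail bounds that are uniform in $\tau$ by Assumption 1. With the required probability, all of them are therefore bounded on the window by some $\kappa_0=O(\sqrt{\log(2/\zeta)})$.

On this event, $\max_k\|z_{ii}-z_{ik}\|\le2\kappa_0$. By the choice of $j$,
$$\|z-x_\tau^\circ\|\le\|z_{jj}-z_{ji}\|+\|z_{ij}-x_\tau^\circ\|\le3\kappa_0 .$$
Since $\Phi(t,\tau)$ is bounded on the window, (4) follows. ∎

### C. Combining the Oracles

Suppose that $\mu_j$ is $(\rho,T,\epsilon)$-safe against $r_j$, for each $j$. We simulate two copies of each oracle:
$$u^j=\mu_j(y^\circ),\qquad\tilde u^j=\mu_j(-y^\circ).$$
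Any value outside $\rho\,\mathcal U$ is replaced by zero. Let $\xi^j,\tilde\xi^j$ be the forced responses. With $c$ from Lemma 1(c), define
$$R=(1+c/L)(\rho+\kappa)+\kappa,\qquad d_t^j(z)=\max\big\{J_t(z+\xi_t^j),\ J_t(-z+\tilde\xi_t^j)\big\}.$$
The oracle of the true pattern provides a confidence set for $x_t^\circ$, even if it contains no explicit estimator.

**Lemma 3.** Under any attack with pattern $r_i$, with probability at least $1-2\epsilon-2\zeta/(m+1)$,
$$d_t^i(x_t^\circ)\le R\quad\text{for all }t\le T-L. \tag{5}$$

*Proof.* With probability at least $1-\epsilon$, the input $u^i$ needs no replacement on $[0,T]$ and $x^\circ+\xi^i$ stays in $\rho\mathcal X$. Let $\tau$ be the first time that $J_t(x_t^\circ+\xi_t^i)\ge R$. It is a stopping time by Lemma 1(b).

Suppose that the oracle succeeds, that $\tau\le T-L$ is finite, and that (4) holds. Then $(\Phi(t,\tau)x_\tau^\circ+\xi_t^i,\ u_t^i)$ is a trajectory of size at most $\rho+\kappa$ on $[\tau,\tau+L]$. Lemma 1(c) gives $J_\tau(x_\tau^\circ+\xi_\tau^i)\le R-\kappa$, a contradiction.

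The same argument applies to $-x^\circ+\tilde\xi^i$. Indeed, $-y^\circ$ is the purified output for the Brownian motions $(-W,-V)$ and the attack $-a$. ∎

The controller keeps a set $S$ of surviving patterns. Their incompatibility is
$$D_t(S)=\min_z\max_{j\in S}d_t^j(z).$$
For fixed $S$, this is continuous in $t$ and vanishes at $t=0$. With $k=|S|$, we mix the surviving oracles by
$$\bar u=\begin{cases}\dfrac1k\displaystyle\sum_{j\in S}u^j,&\lambda\le2m-1,\\[3mm]\displaystyle\sum_{j\in S}\Big(u^j+\big(1-\tfrac1k\big)\tilde u^j\Big),&\lambda>2m-1 .\end{cases} \tag{6}$$
Let $\bar\xi$ be the same combination of the $\xi^j$ and $\tilde\xi^j$. It jumps when $S$ changes, so Algorithm 1 passes to the new mixture gradually, through a recovery trajectory $(\xi^{\rm rec},v)$.

**Algorithm 1: Control synthesis from oracle policies.**

1. Initialize $S=\{1,\dots,m\}$ and $\theta\equiv0$.
2. At all times, apply $u=u^*+K_t(\xi-\xi^*)$, where
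$$(\xi^*,u^*)=\theta\,(\xi^{\rm rec},v)+(1-\theta)(\bar\xi,\bar u).$$
3. If no audit is running and $D_t(S)\ge R+2\kappa$, start an audit at $\tau=t$.
4. At time $t_1=\tau+\delta$, end the audit and compute $z$ by Lemma 2. Remove from $S$ every $j$ with $d_\tau^j(z)>R+\kappa$. If $S$ is empty, apply zero input from then on.
5. Otherwise, choose a trajectory $(\phi,v)$ from $(t_1,\ \Phi(t_1,\tau)z+\xi^*_{t_1^-})$ whose size is within $\kappa$ of the infimum. Until the next audit ends, use
$$\xi_t^{\rm rec}=\phi_t-\Phi(t,\tau)z,\qquad\theta_t=\big(1-(t-t_1)/L\big)_+ .$$

Line 5 makes $\xi^*$ continuous. Its choice can be made measurably. By the proof of Lemma 1(c), the infimum is approached by rational step inputs followed by the feedback $K_t$, and we take the first suitable member of this countable family.

### D. Satisfaction Guarantee

**Theorem 1.** Let Assumption 1 and (2) hold. For every $\eta>0$, there are parameters $L,\delta$ and a constant $b$, independent of $T,\rho,\epsilon,\zeta$ and of the oracles, with the following property. Let $b<T\le\infty$, and suppose that each $\mu_i$ is $(\rho,T,\epsilon)$-safe against $r_i$. Then Algorithm 1 is $(\rho',\,T-b,\,2\epsilon+\zeta)$-safe against every pattern, where
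$$\rho'=(\Gamma+\eta)\rho+b\sqrt{\log(2/\zeta)} .$$

*Proof.* Let $r_i$ be the true pattern. Work on the event that (5) holds and that (4) holds at each of the first $m-1$ audit times. These are stopping times because the attack is causal. By Lemmas 2 and 3, the event has probability at least $1-2\epsilon-\zeta$. We consider only times $t\le T-L$.

*Step 1: The true pattern survives.* At an audit, $\max_{j\in S}d_\tau^j(z)\ge D_\tau(S)\ge R+2\kappa$, so some pattern is removed. In each of the first $m-1$ audits,
$$d_\tau^i(z)\le d_\tau^i(x_\tau^\circ)+\kappa\le R+\kappa,$$
so $i$ is kept. If $S=\{i\}$, then $D_t(S)\le R$ and no further audit starts. Thus $i\in S$ throughout, and there are at most $m-1$ audits.

*Step 2: The survivors stay compatible.* Outside audits, $D_t(S)<R+2\kappa$. Consider a maximal run of back-to-back audits that starts at $\tau_0$. It lasts at most $m\delta\le1$, and $D_{\tau_0}(S)=R+2\kappa$ by continuity.

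Let $z_0$ attain this minimum. The paths $\Phi(t,\tau_0)z_0+\xi_t^j$ and $-\Phi(t,\tau_0)z_0+\tilde\xi_t^j$ are trajectories with inputs in $\rho\,\mathcal U$. Since $\kappa,\rho\le R$, their initial norms are at most $cR$, and they move by at most $c\delta R$ during the run. The set $S$ only shrinks, so Lemma 1(b) gives, at all times,
$$D_t(S)\le R':=(1+c\delta)R+2\kappa .$$

*Step 3: The mixture is recoverable.* Fix $t$, let $z$ attain $D_t(S)$, and take all sums over $S$. In the first case of (6),
$$x^\circ+\bar\xi=(x^\circ+\xi^i)+\frac1k\sum_{j\ne i}(z+\xi^j)-\Big(1-\frac1k\Big)(z+\xi^i).$$
By Lemma 1(a), $J_t(x^\circ+\bar\xi)\le\big(1+(1+\lambda)(1-1/k)\big)R'$.

In the second case,
$$x^\circ+\bar\xi=(x^\circ+\xi^i)+\sum_{j\ne i}(z+\xi^j)+\Big(1-\frac1k\Big)\sum_j(-z+\tilde\xi^j).$$
All coefficients are now nonnegative, so $J_t(x^\circ+\bar\xi)\le(2k-1)R'$.

The input $\bar u$ has gauge at most $\rho$ in the first case and $(2k-1)\rho$ in the second. Since $k\le m$, in both cases
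$$J_t(x^\circ+\bar\xi)\le\Gamma R',\qquad|\bar u|_{\mathcal U}\le\Gamma R' . \tag{7}$$

*Step 4: Changes of mixture cost only an additive amount.* We claim that after $l$ completed audits, $J_t(x^\circ+\xi^*)$ and $|u^*|_{\mathcal U}$ are at most $\Gamma R'+3l\kappa$. For $l=0$ this is (7).

Suppose that audit $l+1$ ends at $t_1$. By (4), the starting point in line 5 is within $\kappa$ of $x^\circ_{t_1}+\xi^*_{t_1}$. The chosen trajectory therefore has size at most $\Gamma R'+(3l+2)\kappa$, and $J_t(\phi_t)$ obeys the same bound. While $\theta_t>0$, (4) also gives $\|x_t^\circ+\xi_t^{\rm rec}-\phi_t\|\le\kappa$. Hence
$$J_t(x^\circ+\xi^{\rm rec})\le\Gamma R'+3(l+1)\kappa . \tag{8}$$
Convexity and (7) complete the induction.

*Step 5: The plant tracks the reference.* Put $R''=\Gamma R'+3m\kappa$. The error $e=\xi-\xi^*$ is continuous, starts at zero, and satisfies
$$\dot e=(A_t+B_tK_t)e-\dot\theta\,(\xi^{\rm rec}-\bar\xi)$$
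almost everywhere. By (7) and (8), the forcing has norm at most $cR''/L$. Thus $\|e\|\le cR''/L$.

Since $x=x^\circ+\xi^*+e$ and $u=u^*+K_te$, both $|x|_{\mathcal X}$ and $|u|_{\mathcal U}$ are at most
$$(1+c/L)R''\le\Gamma(1+c/L)^2(1+c\delta)\rho+c\kappa .$$
Choose $L$ large and $\delta$ small so that the coefficient of $\rho$ is at most $\Gamma+\eta$. Then take $b=\max\{L,cb_1\}$. ∎

The Gramians $\mathcal G_{jk}$ enter only through $b$. Their conditioning therefore disappears from the long-horizon comparison.

**Corollary 1.** Under Assumption 1 and (2),
$$\alpha_{\rm orc}\le\alpha_{\rm sec}\le\Gamma\alpha_{\rm orc}.$$
Equivalently, the secure lifetime exponent is at least $\Gamma^{-2}$ times the smallest oracle exponent.

*Proof.* The first inequality holds by definition. For the second, apply Theorem 1 on the horizon $T+b$, with both probability parameters equal to $\epsilon/3$. Divide by $\sqrt{2\log T}$, let $T\to\infty$, and then let $\eta\to0$. ∎

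The comparison extends to the nonlinear plants of [1] for small noise and a restricted range of horizons. Consider
$$dx=(f(x)+g(x)u)\,dt+\varsigma\sigma_t\,dW,\qquad dy=(Cx+a)\,dt+\varsigma\nu_t\,dV,$$
with $f,g$ twice continuously differentiable and $\sigma_t\sigma_t^\top$ uniformly positive definite. Start on a bounded noise-free plan with continuous input, and divide all deviations from the plan by $\varsigma$. Solutions are understood in the weak sense, up to their exit from $2\rho\mathcal X$.

**Corollary 2.** Let $\varsigma\rho\le1$. A policy with values in $\rho\,\mathcal U$ that is $(\rho,T,\epsilon)$-safe against $r_i$ for the linearization is $(\rho,T,\epsilon+c\varsigma\rho^2\sqrt T)$-safe against $r_i$ for the rescaled nonlinear plant. The same holds with the two models exchanged.

*Proof.* Until the exit, the two drifts differ by at most $c\varsigma\rho^2$. Girsanov's theorem [22] converts a solution of either model into one of the other, with the same policy and attack. The relative entropy is at most $c\varsigma^2\rho^4T$, and Pinsker's inequality gives the claim. ∎

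The error vanishes as $\varsigma\to0$ when $T\le1/\varsigma$ and $\rho=O(\sqrt{\log T})$. In this regime, Theorem 1 applies to every such plant whose linearization satisfies Assumption 1.

## V. Case Study: Optimality on a Tank Network

We now show that (3) cannot be improved. The example has $m\ge2$ tanks with level deviations $h\in\mathbb R^m$. The controller can transfer material between tanks but cannot affect the total $w=\mathbf 1^\top h$. One level sensor is attacked.

### A. The Plant

We shape the disturbance so that an adversary who knows the past noise can predict $w$ a short time ahead. Fix a smooth function $k_0$ supported in $(1,2)$ with unit $L^2$ norm. Put $\psi(t)=k_0(2-t)$ and $\beta=k_0*\psi$. Then $\psi$ is supported in $(0,1)$, $\beta$ is supported in $(1,3)$, and $\beta(2)=1$.

Given $\eta_0>0$, completeness of the Laguerre functions provides a function $k$, a polynomial times $e^{-t}$, with $\|k-k_0\|_{L^2(0,\infty)}\le\eta_0^2$. Let $(A_0,b_0,c_0)$ be a stable, controllable realization of $k$. The state is $x=(s,g,g')$ with $s\in\mathbf 1^\perp$, the input is $u\in\mathbf 1^\perp$, and
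$$ds=u\,dt+\sigma_0\,dW^0,\qquad dg=A_0g\,dt+b_0\,dW^1,\qquad dg'=-g'\,dt+dW^2,$$
$$w=c_0g+\eta_0g',\qquad h=s+\frac wm\mathbf 1 .$$
Here $W^0$ is a Brownian motion in $\mathbf 1^\perp$. The sensors are
$$dy_j=(h_j+a_j)\,dt+G^{-1}dV_j\quad(1\le j\le m),\qquad dy_0=x\,dt+\nu_0\,dV_0 .$$
The patterns are $r_i=\{i\}$. The plant is stabilizable and $y_0$ is never attacked, so Assumption 1 holds.

A *noise signal* is an $L^2$ function that takes the place of $(\dot W,\dot V)$. Its *response* is the resulting state and output rate when $u=0$ and $a=0$. We regard $\psi$ as a noise signal in the channel $W^1$. For a block length $\Delta$, the variables $\omega_l=\int\psi(t-l\Delta)\,dW_t^1$ are independent standard Gaussians.

**Lemma 4.** For every $\eta\in(0,1/4)$, the parameters can be chosen so that the following hold.

(a) For each $i$, there is a noise signal $\chi_i\perp\psi$, supported in $[0,\Delta]$, with $\|\chi_i\|_{L^2}\le\eta$. The response to $2\psi+\chi_i$ has $h=2\beta e_i$ and zero state after time $\Delta$. Its output rate is $2\beta$ on sensor $i$ and zero on all other sensors.

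(b) $\operatorname{Var}w_t\le(1+\eta)^2$ and $\operatorname{Var}(w_{l\Delta+2}-\omega_l)\le\eta^2$.

(c) For each $i$, a stabilizing linear feedback that ignores sensor $i$ gives $\operatorname{Var}h_j(t)\le\eta^2$ for all $t$ and all $j\ne i$.

*Proof.* For (a), add to $\psi$ a signal $\psi'$ in the same channel, supported in $[\Delta-1,\Delta]$, that steers $g$ to zero at time $\Delta$. Since $A_0$ is stable, we can make $\|\psi'\|_{L^2}\to0$ as $\Delta\to\infty$.

The function $d=k*(\psi+\psi')-\beta$ is supported in $[0,\Delta]$. By Young's inequality, $\|d\|_{L^2}+\|\dot d\|_{L^2}=O(\eta_0^2)$ for large $\Delta$, with a constant depending only on $k_0$. Now add three more components.

- In channel $W^2$, use $-(\dot d+d)/\eta_0$. This has norm $O(\eta_0)$ and makes $w=\beta$.
- In channel $W^0$, use $\dot\beta\,(e_i-\mathbf 1/m)/\sigma_0$. This makes $h=\beta e_i$.
- In channel $V_0$, use the state response multiplied by $-1/\nu_0$. This cancels the output $y_0$.

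Let $\chi_i$ be twice the sum of $\psi'$ and these three components. Its norm is at most $\eta$ if $\eta_0$ is small and then $\Delta,\sigma_0,\nu_0$ are large, in that order.

For (b), the two variances are at most $(1+\eta_0^2)^2+\eta_0^2/2$ and $\eta_0^4+\eta_0^2/2$.

For (c), use $d\hat h_j=-G\hat h_j\,dt+G\,dy_j$ and $u_j=-G\hat h_j$ for $j\ne i$, and set $u_i=-\sum_{j\ne i}u_j$. Each pair $(h_j,\hat h_j)$ has the stable drift matrix $G\left(\begin{smallmatrix}0&-1\\1&-1\end{smallmatrix}\right)$. It is forced by Brownian terms and by a drift of bounded variance, none of which depends on $G$. Hence $\operatorname{Var}h_j=O(1/G)$, and we choose $G$ last. ∎

### B. An Attack Hidden among Natural Events

The adversary occasionally reports a large shortage as a large surplus. Real surpluses of that size occur far more often than these lies, which conceals them. Let
$$N=\lfloor T/\Delta\rfloor,\qquad M=\sqrt{\frac{2\log N}{1+8\eta^2}} .$$

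**Lemma 5.** Let $\mathcal O\subset\mathbb R^m$ be a Borel set, possibly depending on $T$. Suppose that for every $h$ with $|\mathbf 1^\top h-M|\le2\eta M$, there is an $i$ with $h-2Me_i\in\mathcal O$. Then, for every policy, some attack on a single sensor makes $h_t$ enter $\mathcal O$ by time $T$ with probability at least $1/m-o(1)$. The error term is uniform over policies as $T\to\infty$.

*Proof.* Attack $i$ acts independently in each of the $N$ blocks. At time $l\Delta+1$, it knows $\omega_l$. If $\omega_l\in I=[-M-1,-M]$, it *selects* the block with probability $\pi=e^{-3\eta^2M^2}$. In a selected block, it injects $a_i(t)=2M\beta(t-l\Delta)$. This is causal because $\beta$ vanishes on $[0,1]$.

Define the *apparent noise* by adding $M(2\psi+\chi_i)$ to the true noise in each selected block. By Lemma 4(a), the controller sees exactly the attack-free output of the apparent noise. Its input, and the levels $h'$ that this noise and input would produce, are thus functions of the apparent noise. At the time $l\Delta+2$ in a selected block,
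$$h=h'-2Me_i . \tag{9}$$

*Step 1: The apparent noise is nearly Brownian.* In one block, let $\omega'$ and $\upsilon_j$ be the Wiener integrals of $\psi$ and $\chi_j$ against the apparent noise. Under Wiener measure, $\omega'$ is independent of $(\upsilon_j)_j$. Put $I'=[M-1,M]$. By the Cameron–Martin formula, the apparent noise of the block has density $1-\pi\mathbb 1_I(\omega')+F_i$ with respect to Wiener measure, where
$$F_i=\pi\,\mathbb 1_{I'}(\omega')\exp\Big(2M(\omega'-M)+M\upsilon_i-\tfrac12M^2\|\chi_i\|_{L^2}^2\Big).$$

Let $\gamma$ be the standard Gaussian measure of $I'$. It is at least that of $I$, and $N\gamma=e^{4\eta^2M^2+O(M)}$. The chi-square divergence of one block is at most $2\pi^2\gamma e^{\eta^2M^2}$. Multiplying by $N$ gives $e^{-\eta^2M^2+O(M)}\to0$. The blocks are independent, so the law of the whole apparent noise approaches Wiener measure in total variation.

*Step 2: Many blocks are dangerous for some pattern.* Call a block *central* if $\omega'\in I'$ and $|\upsilon_j|\le1$ for all $j$. Under Wiener measure, this has probability $c_1\gamma$, where $c_1>0$ does not depend on $T$.

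With probability tending to one, there are at least $c_1N\gamma/2$ central blocks, and each has $|\mathbf 1^\top h'_{l\Delta+2}-M|\le2\eta M$. The second assertion follows from Lemma 4(b) and a union bound. On this event, the hypothesis gives an index $i$ such that $h'_{l\Delta+2}-2Me_i\in\mathcal O$ in at least $c_1N\gamma/(2m)$ central blocks.

Let $E_i$ be the part of the event on which $i$ is the first such index. Each $E_i$ is determined by the apparent noise, and their Wiener measures sum to $1-o(1)$. By Step 1, some $E_i$ has probability at least $1/m-o(1)$ under attack $i$.

*Step 3: A dangerous block was selected.* Under attack $i$, condition on the whole apparent noise. The selection indicators remain independent. A central block was selected with conditional probability
$$\frac{F_i}{1+F_i}\ge\frac12\,e^{-\frac72\eta^2M^2-3M}.$$
The product of this bound with $c_1N\gamma/(2m)$ is $e^{\eta^2M^2/2+O(M)}\to\infty$. On $E_i$, one of the dangerous blocks was therefore selected with conditional probability $1-o(1)$. By (9), the true levels then lie in $\mathcal O$. ∎

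The $m$ attacks do not depend on the policy, and their success probabilities sum to at least $1-o(1)$. The lemma therefore also covers privately randomized policies.

### C. Sharpness of the Factor

**Theorem 2.** Let $m\ge2$, $\lambda\ge1$, and $\Gamma'<\Gamma$. There are a time-invariant plant satisfying Assumption 1, $m$ patterns of one scalar sensor each, and polytopes $\mathcal X,\mathcal U$ satisfying (2), such that
$$\alpha_{\rm sec}>\Gamma'\alpha_{\rm orc}.$$

*Proof.* We may assume $\lambda\le2m-1$, since $\Gamma$ is constant beyond this value and (2) becomes weaker. Define
$$\vartheta=\frac{2m-1-\lambda}{2(m-1)}\in[0,1],\qquad f_j(h)=\vartheta\sum_{l\ne j}h_l-\frac{1+\lambda}{2}h_j .$$
Let $\mathcal X$ be the set of states with $-\lambda\le f_j(h)\le1$ for all $j$, intersected with a large symmetric box. Let $\mathcal U$ be a large symmetric box. Then (2) holds.

*The oracles.* On $\mathbf 1^\perp$, the map $h\mapsto(f_j(h))_j$ is a nonzero multiple of the identity. Hence there is a setpoint $h^i\in\mathbf 1^\perp$ with
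$$f_i(h^i)=\frac{1-\lambda}{2},\qquad f_j(h^i)=1-\vartheta\quad(j\ne i),$$
because these values sum to zero. For $|\theta|\le1$, we have $f_i(h^i+\theta e_i)\in[-\lambda,1]$, and $f_j(h^i+\theta e_i)\in[1-2\vartheta,1]$ for $j\ne i$. The segment $\{h^i+\theta e_i:|\theta|\le1\}$ therefore satisfies all the constraints on the $f_j$.

Put $\rho_T=(1+2\eta)\sqrt{2\log T}$. Oracle $i$ superposes the deterministic motion $\min\{t,1\}\rho_Th^i$ on the closed loop of Lemma 4(c). For $t\ge1$,
$$h=\rho_Th^i+we_i+\sum_{j\ne i}\varepsilon_j(e_j-e_i),\qquad\operatorname{Var}\varepsilon_j\le\eta^2 .$$
By Fact 1, with probability tending to one, $|w|\le\rho_T$ and $|\varepsilon_j|\le2\eta\sqrt{2\log T}$ throughout $[0,T]$. On $[0,1]$, the random part is bounded in probability. All states and inputs are $O(\sqrt{\log T})$, so the box constraints are inactive when the boxes are large enough. Thus $\alpha_{\rm orc}\le1+c_2\eta$, where $c_2$ depends only on $m$ and $\lambda$.

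*Any secure policy.* Since $\sum_jf_j(h)=(m-1-\lambda)\mathbf 1^\top h$,
$$\frac1m\sum_if_i(h-2Me_i)=\frac{m-1-\lambda}{m}\,\mathbf 1^\top h+(1+\lambda)M .$$
This equals $\Gamma M$ when $\mathbf 1^\top h=M$. As $|m-1-\lambda|\le m$, it is at least $(\Gamma-2\eta)M$ whenever $|\mathbf 1^\top h-M|\le2\eta M$. Lemma 5 therefore applies to $\mathcal O=\{h:\max_jf_j(h)\ge(\Gamma-2\eta)M\}$, and gives
$$\alpha_{\rm sec}\ge\frac{\Gamma-2\eta}{\sqrt{1+8\eta^2}} .$$
Taking $\eta$ small completes the proof. ∎

The case $\lambda=2m-1$ has a simple interpretation. A total reserve $\rho$ is shared among the tanks, and no tank may run dry. An oracle places the reserve in the tank that it cannot measure, so a reserve of about $M$ suffices. A secure controller that sees a surplus of $M$ must allow for any one reading being too high by $2M$. It needs an apparent content of $2M$ in every tank, and hence a reserve of about $(2m-1)M$.

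### D. Necessity of the Assumptions

**Proposition 1.** Under each of the following changes, the ratio $\alpha_{\rm sec}/\alpha_{\rm orc}$ is unbounded over time-invariant plants with $m=2$.

(a) The set $\mathcal X$ may be a union of two symmetric convex sets.

(b) The adversary may change its pattern at integer times.

(c) The adversary knows the noise one time unit ahead.

(d) The pair $(A,C_{12})$ is only required to be detectable.

*Proof.* For (a), use two tanks and the requirement $\Box(|h_1|\le\rho\ \lor\ |h_2|\le\rho)$, together with large boxes. Lemma 4(c) and Fact 1 give $\alpha_{\rm orc}\le2\eta$.

Let $w=h_1+h_2$ satisfy $|w-M|\le2\eta M$. If $h-2Me_1$ meets the requirement, then $h_1$ is within $\rho$ of $\{w,2M\}$. If $h-2Me_2$ meets it, then $h_1$ is within $\rho$ of $\{0,w-2M\}$. These sets are at distance $w$, so the two conditions are incompatible when $\rho<(1/2-\eta)M$. Lemma 5 gives $\alpha_{\rm sec}\ge(1/2-\eta)/\sqrt{1+8\eta^2}$. Now let $\eta\to0$.

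For the other parts, take $dx=(-x+u)\,dt+dW$ and $\mathcal X=[-1,1]$, with $\mathcal U$ a large symmetric interval. Sensors $0,1,2$ measure $x$ with noise coefficients $1,G^{-1},G^{-1}$, and $r_i=\{i\}$ for $i=1,2$. Feedback as in Lemma 4(c), from whichever precise sensor is intact, gives $\alpha_{\rm orc}=O(G^{-1/2})$. It remains to bound $\alpha_{\rm sec}$ below, independently of $G$ and $\mathcal U$.

Let $\beta$ now be a smooth bump in $(0,1)$ with $\beta_0=\beta(1/2)>0$. Let $\psi$ be the noise signal with $\dot\beta+\beta$ in channel $W$ and $-\beta$ in channel $V_0$, and scale $\beta$ so that $\psi$ has unit norm. For any noise $\mathsf n$ and any number $M$, consider the two scenarios
$$\big(\text{noise }\mathsf n+M\psi,\ \ a_1=-2M\beta\big),\qquad\big(\text{noise }\mathsf n-M\psi,\ \ a_2=2M\beta\big). \tag{10}$$
They produce the same outputs, and their states differ by $2M\beta$. If $|M|\beta_0>\rho$, at least one is unsafe.

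For (b), in each unit block the adversary tosses a coin and applies one of the two attacks in (10), with $M=\sqrt{\log T}$. Suppose that $\rho<M\beta_0$, and condition on the past. For one of the two attacks, the violation event has probability at least $1/2$ under the corresponding shifted noise. By the Neyman–Pearson lemma, its probability under the true noise is at least the Gaussian tail $\mathsf Q(M)$. The probability of safety is at most $(1-\mathsf Q(M)/2)^{\lfloor T\rfloor}\to0$. Hence $\alpha_{\rm sec}\ge\beta_0/\sqrt2$.

For (c), let $\omega_l$ be the coefficient of the noise along $\psi$ in block $l$. On its sensor, the adversary injects $-2\omega_l\beta$ in that block. Reversing the signs of all $\omega_l$ preserves the law of the noise and pairs the two patterns as in (10). Both runs are safe only if $\beta_0\max_{l<\lfloor T\rfloor}|\omega_l|\le\rho$. Hence $\alpha_{\rm sec}\ge\beta_0$.

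For (d), remove sensor $0$. The plant is stable, so detectability remains. The adversary injects $-2x^\circ$. Pattern $1$ with noise $W$ and pattern $2$ with noise $-W$ give the same outputs, and their states differ by $2x^\circ$. Both runs are safe only if $\sup_{t\le T}|x_t^\circ|\le\rho$. The variables $x^\circ_{l+1}-e^{-1}x_l^\circ$ are independent Gaussians of fixed variance, so $\alpha_{\rm sec}$ is at least a positive absolute constant. ∎

By part (c), no guarantee that holds for all attack signals, causal or not, can have a plant-independent ratio to the oracle.

## VI. Conclusion

We determined the worst-case price of not knowing the attacked sensors in long-horizon control of stabilizable linear plants with convex constraints. Against a causal adversary with a fixed pattern, and when every pair of patterns leaves the plant observable, the margin grows by at most $\Gamma=1+(1-1/m)\min\{1+\lambda,2m\}$. A tank network shows that this factor is optimal. The controller mixes black-box oracles and audits them only when they conflict.

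The additive constant in Theorem 1 depends on the plant and has not been optimized, and the controller simulates $2m$ policies. For an individual plant, our results place $\alpha_{\rm sec}$ between $\alpha_{\rm orc}$ and $\Gamma\alpha_{\rm orc}$ but do not give its exact value.

## References

[1] L. Niu, Z. Li, and A. Clark, "Abstraction-free control synthesis to satisfy temporal logic constraints under sensor faults and attacks," arXiv preprint, Aug. 2022.

[2] C. Baier and J.-P. Katoen, *Principles of Model Checking*. MIT Press, 2008.

[3] G. E. Fainekos and G. J. Pappas, "Robustness of temporal logic specifications for continuous-time signals," *Theoretical Computer Science*, vol. 410, 2009.

[4] L. Lindemann and D. V. Dimarogonas, "Control barrier functions for signal temporal logic tasks," *IEEE Control Systems Letters*, vol. 3, no. 1, 2019.

[5] A. Clark, Z. Li, and H. Zhang, "Control barrier functions for safe CPS under sensor faults and attacks," in *IEEE Conference on Decision and Control*, 2020.

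[6] X. Tan, P. Ong, P. Tabuada, and A. D. Ames, "Safety of linear systems under severe sensor attacks," arXiv:2409.08413, 2024.

[7] X. Tan, P. Ong, P. Tabuada, and A. D. Ames, "Secure safety filter design for sampled-data nonlinear systems under sensor spoofing attacks," arXiv:2505.06842, 2025.

[8] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Transactions on Automatic Control*, vol. 59, no. 6, 2014.

[9] Y. Shoukry and P. Tabuada, "Event-triggered state observers for sparse sensor noise/attacks," *IEEE Transactions on Automatic Control*, vol. 61, no. 8, 2016.

[10] M. Pajic, I. Lee, and G. J. Pappas, "Attack-resilient state estimation for noisy dynamical systems," *IEEE Transactions on Control of Network Systems*, vol. 4, no. 1, 2017.

[11] Y. Nakahira and Y. Mo, "Attack-resilient $\mathcal H_2$, $\mathcal H_\infty$, and $\ell_1$ state estimator," arXiv:1803.07053, 2018.

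[12] X. Ren, Y. Mo, J. Chen, and K. H. Johansson, "Secure state estimation with Byzantine sensors: A probabilistic approach," arXiv:1903.05698, 2019.

[13] S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi, and P. Tabuada, "Secure state estimation against sensor attacks in the presence of noise," arXiv:1510.02462, 2015.

[14] M. Hirt, U. Maurer, and B. Przydatek, "Efficient secure multi-party computation," in *ASIACRYPT*, 2000.

[15] A. S. Morse, "Supervisory control of families of linear set-point controllers, Part 1: Exact matching," *IEEE Transactions on Automatic Control*, vol. 41, no. 10, 1996.

[16] A. Ben-Tal, S. Boyd, and A. Nemirovski, "Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems," *Mathematical Programming*, vol. 107, 2006.

[17] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, no. 11, 1999.

[18] O. Bousquet, D. Kane, and S. Moran, "The optimal approximation factor in density estimation," arXiv:1902.05876, 2019.

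[19] A. Aamand, M. Aliakbarpour, J. Y. Chen, and S. Silwal, "How fast can you find a good hypothesis?" arXiv:2509.03734, 2025.

[20] Yu. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Mathematical Methods of Statistics*, vol. 6, 1997.

[21] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*. Springer, 2007.

[22] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.
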